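# Minimax Sample Complexity of Learning to Broadcast under the Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that applies layered division multiplexing (LDM) without knowing the fading distribution must choose its $M$ layers from $N$ channel samples. Karasik, Simeone, Jang, and Shamai bounded the resulting loss in the $\beta$-conditional value-at-risk (CVaR) rate by $O(\beta^{-1}L\sqrt{\ln N/N})$, where $L$ is the peak rate. This paper determines the smallest achievable worst-case loss up to constant factors, jointly in $N$, $M$, $\beta$, and $L$, at a fixed confidence level and for $\beta N\gtrsim\max\{1,L\}$. Additional layers are shown to make learning easier: for every fixed fading distribution, empirical maximization loses only $O((MN)^{-1/2}+N^{-2/3})$. Empirical maximization is minimax optimal for the expected rate, but it can be suboptimal by a factor of order $L$ for the CVaR rate. Running it with a slightly enlarged fraction $\beta$ restores optimality.

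## I. Introduction

In LDM, also called the broadcast approach [3], several codewords are superimposed, and each client decodes as many of them as its channel permits. Karasik, Simeone, Jang, and Shamai [1] proposed to design the layers for the $\beta$-CVaR rate, which is the mean rate of the weakest $\beta$-fraction of clients, using only samples of the channel gain. Their main result [1, Prop. 4] states that, with probability at least $1-\delta$, the maximizer of the empirical CVaR rate has optimality gap

$$O\Big(\frac L\beta\sqrt{\frac{\ln(N/\delta)}{N}}\Big),\qquad L=\ln(1+SP).\tag{1}$$

Here $P$ is the transmit power and $S$ is the largest decoding threshold.

The bound (1) comes from estimating the objective uniformly over all allocations. Choosing a good allocation can be much easier than estimating its value, and this paper quantifies the difference.

*Related Work:* The expected-rate version of (1) appears in [1], [2], and general learning bounds for the CVaR are given in [5]. A fixed bounded CVaR can be estimated at rate $(\beta N)^{-1/2}$ [6], [7], and the factor $\beta^{-1/2}$ is minimax optimal for CVaR bandits [7]. We therefore do not regard the replacement of $\beta^{-1}$ by $\beta^{-1/2}$ in (1) as new. Minimax bounds for general hypothesis classes were recently obtained in [8], with rates no faster than $N^{-1/2}$. For layer allocation, we know of no earlier lower bound, and of no upper bound that is faster than $N^{-1/2}$ or improves with $M$.

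Our proofs use the marginal utility functions of Tse [10], which were applied to slow fading in [11]. They also use the first-order inequality for maximum likelihood over a convex model [12], [13], and the Pinsker–Barron bound on a log-likelihood ratio [14]. The exponent $2/3$ has the same origin as in monotone density estimation [13], [15]. The converses follow the methods of Assouad and Le Cam [16], and place the hard instance in the $\beta$-tail as in [9].

*Main Contributions:*

- For the expected rate, the minimax gap is of order $L/\sqrt{MN}+\min\{L/\sqrt N,(L/N)^{2/3}\}$, and empirical maximization attains it (Proposition 2).
- For the CVaR rate, we find the exact worst-case order of the gap bounded in (1) (Proposition 3).
- For each fixed fading distribution, with no regularity assumption, this gap is $O((MN)^{-1/2}+N^{-2/3})$ (Proposition 4).
- We find the minimax CVaR gap over all learning rules, together with a rule that attains it (Proposition 5).

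*Organization:* Section II defines the problem. Sections III and IV analyze empirical maximization of the expected rate and of the CVaR rate. Section V gives the minimax rule, and Section VI concludes. Proofs are in the Appendix.

*Notation:* Rates are in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\vee$ and $\wedge$ for maximum and minimum, $x^+=x\vee0$, and $\psi(x)=e^x-1-x$. The point mass at $t$ is $\delta_t$. The symbol $|\cdot|$ also denotes the length of an interval or the size of a finite set.

## II. System Model and Problem Definition

We use the model of [1]. A base station with power $P$ transmits over a quasi-static Gaussian channel with unit noise variance. The gain $g$ of a client has an unknown, arbitrary law $p$ on $[0,\infty)$.

An allocation consists of thresholds $0\le t_1\le\dots\le t_M\le S$ and power fractions $\lambda_m\ge0$ with $\sum_m\lambda_m\le1$. With $x_m=P\sum_{i>m}\lambda_i$, the rate of layer $m$ and the total rate decoded at gain $g$ are

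$$\rho_m=\ln\frac{1+t_mx_{m-1}}{1+t_mx_m},\qquad r(g)=\sum_{m=1}^M\rho_m\mathbf 1_{g\ge t_m}.\tag{2}$$

Let $\mathcal R_M$ be the set of these functions $r$. For a finite set $T\subset(0,S]$, let $\mathcal R(T)$ be the set of those with thresholds in $T$ and any number of layers.

In [1], $t_m$ is written $\|\boldsymbol s^m\|_1$, and the true and empirical maximizers are assumed to satisfy $t_M\le S$. Under that assumption they also solve our constrained problems, so our upper bounds apply to them.

Let $Q$ be the quantile function of $p$. The *lower tail* $\mu$ of $p$ is the law of $Q(\tau)$ for $\tau$ uniform on $(0,\beta)$, where $\beta\in(0,1]$. The $\beta$-CVaR rate, in the variational form [4] analyzed in [1], is

$$R_\beta(r)=\max_{z\ge0}\Big\{z-\frac1\beta\mathbb E(z-r(g))^+\Big\}=\int r\,d\mu=\sum_m\rho_mW(t_m),\tag{3}$$

where $W(t)=\mu([t,\infty))=(1-\Pr[g<t]/\beta)^+$. The second equality holds because $r$ is nondecreasing. The case $\beta=1$ is the expected rate. The optimality gap is

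$$e_\beta(r)=\max_{r'\in\mathcal R_M}R_\beta(r')-R_\beta(r).$$

A *learning rule* is a possibly randomized map from i.i.d. samples $g_1,\dots,g_N\sim p$ to $\mathcal R_M$. Empirical maximization outputs any maximizer $\hat r_\beta$ of (3) with $W$ replaced by

$$\hat W_\beta(t)=\Big(1-\frac{|\{i:g_i<t\}|}{\beta N}\Big)^+.$$

These maxima exist by upper semicontinuity. For $\delta\in(0,1)$, we define

$$n=\beta N,\qquad n_\delta=\frac{\beta N}{\ln(12/\delta)},\qquad \varepsilon(x)=\sqrt{\frac{1-\beta}x},$$

$$\Phi(x)=\frac L{\sqrt{Mx}}+\min\Big\{\frac L{\sqrt x},\Big(\frac Lx\Big)^{2/3}\Big\}.$$

Note that $L/x\le\Phi(x)$ for $x\ge1\vee L$.

## III. Expected Achievable Rate

### A. Known Channel Distribution

By (2), a nondecreasing right-continuous step function $r$, with $r(0)=0$ and jumps in $T$, belongs to $\mathcal R(T)$ if and only if

$$\int_0^\infty\frac{e^{r(g)}-1}{g^2}\,dg\le P\tag{4}$$

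(see Appendix B). The constraint is linear in $e^r$, so maximizing $\int r\,d\mu$ resembles maximum likelihood estimation of a monotone density. As a result, all good allocations are close to a single function.

**Proposition 1.** For every law $\mu$ there is a nondecreasing $r^*:[0,\infty)\to[0,L]$ with the following properties. For all $M$ and $r\in\mathcal R_M$, the deficit $D(r)=\int(r^*-r)\,d\mu$ is nonnegative, and

$$\int|r-r^*|\,d\mu\le D(r)+\sqrt{2D(r)},\qquad \min_{\mathcal R_M}D\le\frac{2L}M\wedge\frac{L^2}{M^2}.$$

*Proof:* See Appendix B.

### B. Optimality Gap and Sample Complexity

**Proposition 2.** Let $\beta=1$.

(a) If $n_\delta\ge1\vee L$, then for every $p$ we have $e_1(\hat r_1)\le36\,\Phi(n_\delta)$ with probability at least $1-\delta$.

(b) If $N\ge1\vee L$, then for every learning rule there is a $p$ under which its gap is at least $c\,\Phi(N)$ with probability at least $1/4$.

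*Proof:* See Appendices C and F.

Thus, for fixed $\delta<1/4$ and a small target gap $\gamma$, the sample complexity is of order

$$\frac{L^2}{M\gamma^2}+\min\Big\{\frac{L^2}{\gamma^2},\frac L{\gamma^{3/2}}\Big\}.$$

It decreases with $M$, even though the benchmark becomes stronger. By Proposition 1, competing allocations differ by $O(L/M)$ on average, so most of their estimation errors cancel.

## IV. Conditional Value at Risk

### A. Worst-Case Gap of Empirical CVaR Maximization

For $\beta<1$, the base station does not know how many samples come from the lower tail. That number has relative standard deviation $\varepsilon(n)$, which adds one term to the gap.

**Proposition 3.** Let $\beta\in(0,1]$.

(a) If $n_\delta\ge1\vee L$, then for every $p$, with probability at least $1-\delta$,
$$e_\beta(\hat r_\beta)\le38\,\Phi(n_\delta)+3L\,\varepsilon(n_\delta).$$

(b) If $n\ge1\vee L$, then for any way of breaking ties there is a $p$ under which $e_\beta(\hat r_\beta)\ge c\,[\Phi(n)+L\varepsilon(n)]$ with probability at least $1/8$.

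*Proof:* See Appendices C, F, and G.

### B. Fast Rate for Every Fading Distribution

The term $L\varepsilon$ is caused by distributions that vary with $N$. For a fixed distribution, let $v=\max_{0<t\le S}tW(t)/S$. If $v=0$, every allocation has zero gap. Otherwise, the following bound applies.

**Proposition 4.** If $v>0$ and $n_\delta\ge1\vee L$, then with probability at least $1-\delta$,

$$e_\beta(\hat r_\beta)\le C\Big[\Big(\frac L{n_\delta}\Big)^{2/3}+\frac{1+L}v\Big(\frac1{\sqrt{Mn_\delta}}+\frac1{n_\delta}\Big)\Big].$$

*Proof:* See Appendix D.

In particular, with $M\ge N^{1/3}$ layers, the gap is $O(N^{-2/3})$ for every fixed $p$ and $\beta$.

## V. Reducing Sample Complexity via an Enlarged Fraction

Discarding samples that belong to the lower tail can cost more than retaining a few that do not. In the spirit of optimistic CVaR estimates for bandits [7], we therefore maximize the empirical CVaR rate at the fraction

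$$\beta^+=1\wedge\beta(1+q_0),\qquad q_0=\sqrt2\,\varepsilon(n_\delta)+1/n_\delta.$$

Performance is still measured at the fraction $\beta$. Define

$$\ell=\min\{L,\ 1\vee(L-3\ln M)\},\qquad \Psi(q)=\min\Big\{\ell q,\ q+\sqrt{\frac{q\,\ell^3}{M^2(M+\ell)}}\Big\}.$$

**Proposition 5.** Let $\beta\in(0,1]$.

(a) If $n_\delta\ge1\vee L$, then for every $p$, with probability at least $1-\delta$,
$$e_\beta(\hat r_{\beta^+})\le C\,[\Phi(n_\delta)+\Psi(\varepsilon(n_\delta))].$$

(b) If $n\ge1\vee L$, then for every learning rule there is a $p$ under which its gap is at least $c\,[\Phi(n)+\Psi(\varepsilon(n))]$ with probability at least $1/4$.

*Proof:* See Appendices E, F, and G.

Two regimes illustrate the result for $\beta\le1/2$ and $L\ge1$.

- If $M\le(1+SP)^{1/6}$ and $N\to\infty$, the minimax gap is of order $L/\sqrt{\beta N}$, and plain empirical maximization attains it.
- If $M\ge(1+SP)^{1/3}$, the minimax gap is of order $(\beta N)^{-1/2}+(L/(\beta N))^{2/3}$. Its leading term does not depend on the signal-to-noise ratio, whereas plain empirical maximization still loses order $L/\sqrt{\beta N}$ in the worst case.

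In the second regime, the sample complexity is of order $\beta^{-1}(\gamma^{-2}+L\gamma^{-3/2})$. The bound (1) requires $N/\ln N\gtrsim L^2/(\beta\gamma)^2$.

## VI. Conclusion

We have characterized both the minimax optimality gap of data-driven layer allocation and the worst-case gap of empirical maximization. The constants have not been optimized. The sharp dependence on $\delta$ and the regime $\beta N<1\vee L$ are not settled here. Like (1), our upper bounds concern exact empirical maximizers, and do not cover the iterates of the mirror-descent scheme in [1].

## Appendix

### A. Marginal Utilities

Integrals without indicated limits or measure are over $y\in[0,L]$. A *weight* is a bounded, nonnegative, nonincreasing, left-continuous function $w$ on $(0,S]$. Define

$$J_w(r)=\sum_m\rho_mw(t_m),\qquad\phi_t(y)=\frac1{1+(S/t-1)e^{-y}},\qquad u_t=w(t)\phi_t,\qquad V_T=\max_{t\in T}u_t.$$

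We call $u_t$ the *curve* of $t$. Note that $\phi_t'=\phi_t(1-\phi_t)$.

By (2), $\rho_m$ is the integral of $\phi_{t_m}$ from $\ln(1+Sx_m)$ to $\ln(1+Sx_{m-1})$. An allocation is therefore a nonincreasing step function $t(y)$, with $J_w(r)=\int u_{t(y)}(y)$. Unused power is assigned the zero curve. In particular, $r\le L$.

For $t<t'$, the ratio $\phi_t/\phi_{t'}$ is strictly increasing. Two positive curves thus cross at most once, and the smaller threshold wins to the right of the crossing. The pointwise best choice from $T$ is hence an allocation, and, as in [10], [11],

$$\max_{\mathcal R(T)}J_w=\int V_T.\tag{5}$$

If $V_T\not\equiv0$, every maximizer follows the envelope $V_T$. It then satisfies, apart from finitely many $y$,

$$V_T'=V_T\,(1-\phi_{t(y)}),\qquad r(S)=\int\phi_{t(y)}=L-\ln\frac{V_T(L)}{V_T(0)}.\tag{6}$$

In particular, $V_T(y)\le V_T(y+x)\le e^xV_T(y)$ for $x\ge0$.

**Lemma 1.** Suppose that deleting any one element of $T$ lowers $\int V_T$ by at least $\Lambda>0$. Let $I_1,\dots,I_{|T|}$ be the intervals, from left to right, on which the individual curves attain $V_T$. If a closed interval $B\subseteq[0,L]$ contains $j\ge1$ of $I_2,I_3,\dots$, then

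$$\Lambda\le\big(\max_Tw-\min_Tw\big)\min\Big\{\frac{|B|}{j^2},\frac{|B|^2}{2j^3}\Big\}.$$

If also $|B|\le1$, then $\Lambda\le5j^{-3}\max_BV_T$.

*Proof:* Index the curves by their intervals, and let $y_i$ be the left end of $I_i$. The function $1/u_{i-1}-1/u_i$ is affine in $e^{-y}$, has constant term $1/w_{i-1}-1/w_i$, and vanishes at $y_i$. Hence

$$u_i-u_{i-1}=(w_i-w_{i-1})\,\phi_i\phi_{i-1}\,(1-e^{y_i-y}).$$

It follows that $w_i>w_{i-1}$ and

$$\Lambda\le\int_{I_i}(u_i-u_{i-1})\le(w_i-w_{i-1})\min\{|I_i|,|I_i|^2/2\}.$$

Sum the square roots, or the cube roots, over the $j$ intervals. Hölder's inequality gives the first claim.

For the second claim, $(w_i-w_{i-1})\phi_i\phi_{i-1}$ equals $V_T\cdot(\phi_{i-1}-\phi_i)$ at $y_i$, and grows by a factor of at most $e^2$ on $I_i$. The function $\phi_{t(y)}(y)$ lies in $[0,1]$ and has slope at most $1/4$ between its downward jumps. Its jumps in $B$ therefore total at most $5/4$. The cube-root argument now gives the constant $5e^2/8<5$. ∎

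**Lemma 2.** Let $w\not\equiv0$, let $T$ maximize $\int V_T$ subject to $|T|\le M$, and let $V=\max_{0<t\le S}u_t$. Then $s_y=\ln(V(y)/V_T(y))\ge0$ satisfies

$$s_L\le\sqrt{2L/M},\qquad\psi(-s_0)\le\frac{L\sup w}{M\,V(0)}.$$

*Proof:* Room for a new threshold can be made at a cost of at most $V_T(L)L/M$, by deleting, if necessary, the curve with the shortest interval.

The curve attaining $V(L)$ is at least $V_T(L)e^{s_L+y-L}$. Thus $s_L\le L$, since otherwise this curve alone would beat $T$. Inserting it gains at least $V_T(L)\psi(s_L)\ge V_T(L)s_L^2/2$.

The curve attaining $V(0)$ is at least $V(0)$ everywhere, while $V_T(y)\le V(0)e^{y-s_0}$. Thus $s_0\le L$, and inserting this curve gains at least $V(0)\psi(-s_0)$.

By optimality of $T$, neither gain exceeds the cost. ∎

### B. Proof of Proposition 1

Discard layers with $t_m=0$, and let $r_m=\rho_1+\dots+\rho_m$. By (2),

$$(e^{r_m}-e^{r_{m-1}})/t_m=e^{r_{m-1}}x_{m-1}-e^{r_m}x_m.$$

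Summing over $m$ shows that the integral in (4) equals the total power $x_0$. Conversely, given the rates, (2) can be solved backward from $x_M=0$. This proves the criterion (4).

Let $\mathcal R_\infty$ consist of the nondecreasing right-continuous functions $r:[0,\infty)\to[0,L]$ that are constant on $[S,\infty)$ and satisfy (4). A maximizer $r^*$ of $\int r\,d\mu$ over $\mathcal R_\infty$ exists by Helly's selection theorem, Fatou's lemma, and bounded convergence. Passing to the right-continuous version of the limit preserves (4) and cannot lower the objective.

The set $\{e^r:r\in\mathcal R_\infty\}$ is convex. Differentiating the objective along the segment from $e^{r^*}$ to $e^r$ gives

$$\int e^{r-r^*}d\mu\le1.\tag{7}$$

The same argument applies to a maximizer within any class $\mathcal R(T)$.

By (7), $\int\psi(r-r^*)\,d\mu\le D(r)$. We also have

$$|x|\le\psi(x)+\sqrt{2\psi(x)},\tag{8}$$

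since $\psi(x)\ge x^2/2$ for $x\ge0$ and $\psi(x)\ge(1-e^x)^2/2$ for $x\le0$. Jensen's inequality yields the first claim.

Rounding $r^*$ down to a fine grid gives finite allocations with arbitrarily small deficit. By (5) and Lemma 1, a set of $j+1$ thresholds can be reduced to $j$ at a cost of at most $\min\{L/j^2,L^2/(2j^3)\}$. Summing over $j\ge M$ yields the second claim. ∎

### C. Proofs of Propositions 2(a) and 3(a)

Write $g_i=Q(\tau_i)$ with $\tau_i$ i.i.d. uniform on $(0,1)$, and let $N_0=|\{i:\tau_i\le\beta\}|$. Consider the auxiliary objective

$$\tilde R(r)=\frac1n\sum_{i:\tau_i\le\beta}r(g_i)=J_{\tilde W}(r),\qquad\tilde W(t)=\frac{(N_0-|\{i:g_i<t\}|)^+}n,$$

and let $\xi(r)=\max_{\mathcal R_M}\tilde R-\tilde R(r)$. We first show that, with probability at least $1-\delta/2$,

$$e_\beta(r)\le2\xi(r)+36\,\Phi(n_\delta)\quad\text{for all }r\in\mathcal R_M.\tag{9}$$

*1) Deviations on intervals.* Fix $\kappa\in(0,1]$ and $\tau\in[0,1]$. Let $Z_\tau$ be the supremum of

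$$\Big|\,|\{i:\tau_i\in I\}|-N|I|\,\Big|-\kappa N|I|$$

over intervals $I\subseteq[0,1]$ with an endpoint at $\tau$.

For a unit-rate Poisson process $\Pi$, apply the maximal inequality to the martingales $\exp(\pm\kappa\Pi(s)-(e^{\pm\kappa}-1)s)$. Since $\psi(\pm\kappa)\le\kappa^2$,

$$\Pr\big[\sup_s\{\pm(\Pi(s)-s)-\kappa s\}>x\big]\le e^{-\kappa x}.$$

Each of these events is monotone in the set of points, and $N$ is a median of the Poisson law with mean $N$. Passing to exactly $N$ points therefore at most doubles its probability. Counting both signs and both sides of $\tau$, we get $\Pr[Z_\tau>x]\le8e^{-\kappa x}$. Hence $\mathbb Ee^{\kappa Z_\tau/2}\le6$.

*2) Deviations of rates.* For $z\in[0,L]$, the set $\{\tau<\beta:r(Q(\tau))>z\}$ is an interval ending at $\beta$. It differs from the corresponding set for $r^*$ by an interval with a deterministic endpoint $\tau^*(z)$. The lengths of these differences integrate over $z$ to $\beta\|r-r^*\|$, where $\|\cdot\|$ is the $L^1(\mu)$ norm.

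By the inequalities of Jensen and Markov, $\int_0^LZ_{\tau^*(z)}dz\le(2L/\kappa)\ln(12/\delta)$ with probability at least $1-\delta/2$. On this event, for all $r$,

$$\big|\tilde R(r)-\tilde R(r^*)+D(r)\big|\le\kappa\|r-r^*\|+\frac{2L}{\kappa n_\delta}.$$

Let $r^M$ maximize $R_\beta$ over $\mathcal R_M$, and put $G=e_\beta(r)=D(r)-D(r^M)$. Then

$$G\le\xi(r)+\kappa\big(\|r-r^*\|+\|r^M-r^*\|\big)+\frac{4L}{\kappa n_\delta}.\tag{10}$$

*3) Choice of $\kappa$.* If $L/\sqrt{n_\delta}\le(L/n_\delta)^{2/3}$, take $\kappa=n_\delta^{-1/2}$ and bound both norms by $L$. This gives (9).

Otherwise, take $\kappa=\frac14\min\{\sqrt{M/n_\delta},(L/n_\delta)^{1/3}\}\le\frac14$. By Proposition 1, the two norms sum to at most $8L/M+G+\sqrt{2G}$. Since $\kappa\sqrt{2G}\le G/4+2\kappa^2$, inequality (10) gives

$$G\le2\xi(r)+\frac{16\kappa L}M+4\kappa^2+\frac{8L}{\kappa n_\delta},$$

which again implies (9).

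*4) Conclusion.* For $\beta=1$ we have $\xi(\hat r_1)=0$, which proves Proposition 2(a). In general, Bernstein's inequality gives

$$|N_0-n|\le nq_0\tag{11}$$

with probability at least $1-\delta/6$. The difference $\hat W_\beta-\tilde W$ has constant sign and magnitude at most $|N_0-n|/n$. Hence $\xi(\hat r_\beta)\le Lq_0$, and (9) proves Proposition 3(a). ∎

### D. Proof of Proposition 4

Work on the events (9) and (11), and let $q=|N_0-n|/n\le3/\sqrt{n_\delta}$. If $v<24/\sqrt{n_\delta}$, then $\xi(\hat r_\beta)\le Lq\le72L/(vn_\delta)$, and we are done.

Otherwise, let $t_0$ attain $v$. By Bernstein's inequality, $\hat W_\beta(t_0)\ge W(t_0)-3/\sqrt{n_\delta}$ with probability at least $1-\delta/12$. Since $\phi_t(0)=t/S$, the full envelopes $V$ for the weights $\hat W_\beta$ and $\tilde W$ are then both at least $3v/4$. They differ by at most $q$, and both weights are at most $2$.

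The two weights are, in some order, $w$ and $a=(w-q)^+$. Let $r_w$ and $r_a$ be corresponding maximizers in $\mathcal R_M$, one of them being $\hat r_\beta$. We have $J_w(r)-J_a(r)\le q\,r(S)$, with equality at $r_a$, which uses only thresholds with $a>0$. Therefore

$$\xi(\hat r_\beta)\le[J_w(r_w)-J_w(r_a)]+[J_a(r_a)-J_a(r_w)]\le q\,[r_w(S)-r_a(S)].$$

By (6), Lemma 2, and (8), each of $r_w(S)$ and $r_a(S)$ is within $C(1+L)/(v\sqrt M)$ of $L-\ln(V(L)/V(0))$, computed for its own weight. These two reference values differ by at most $Cq/v$. Substituting in (9) completes the proof. ∎

### E. Proof of Proposition 5(a)

The main step is a deterministic bound on the cost of using too large a fraction.

**Lemma 3.** Let $w(t)=\nu([t,\infty))$ for a probability law $\nu$, let $q\in[0,1]$, and let $a=(w-q)^+$. If $\hat r$ maximizes $J_w$ over $\mathcal R_M$, then

$$G:=\max_{\mathcal R_M}J_a-J_a(\hat r)\le C\,[\Psi(q)+qL/M].$$

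*Proof:* Since $0\le J_w-J_a\le qL$, we have $G\le qL$. Also, $\Psi(q)\ge q(1\wedge L)$. We may thus assume that $q>0$, $a\not\equiv0$, $M\ge4$, and $L$ exceeds a large absolute constant.

Write $V_T$ and $U_T$ for the envelopes under $w$ and $a$, respectively. Let $\hat T$ be the threshold set of $\hat r$, and let $\hat V=V_{\hat T}$.

*1) Fixed thresholds.* Let $V_T\not\equiv0$, let $r_T$ maximize $J_w$ over $\mathcal R(T)$, and define

$$\Gamma(T)=\int(V_T-q)^++q\ln\frac{V_T(L)\vee q}{V_T(0)\vee q}.$$

We have $J_a(r_T)=\int(V_T-q\phi_{t(y)})^+$. By (6), the integrand equals $V_T-q+qV_T'/V_T$ where $V_T\ge q$, and lies in $[0,V_T']$ elsewhere. Thus

$$\Gamma(T)\le J_a(r_T)\le\Gamma(T)+q.$$

Let $\nu_0$ be $\nu$ with its top mass $q$ removed, so that $J_a(r)=\int r\,d\nu_0$. For $r\in\mathcal R(T)$, inequality (7) for $\nu$ gives

$$J_a(r)-J_a(r_T)\le\int(e^{r-r_T}-1)\,d\nu_0\le q.$$

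Consequently, $\int U_T\le\Gamma(T)+2q$, while $J_a(\hat r)\ge\Gamma(\hat T)$.

If $|T|\le M$, then $\int V_T\le\int\hat V$, and Lemma 2 gives $\ln(V_T(L)/\hat V(L))\le1+L/M$. Hence

$$\int U_T-J_a(\hat r)\le q\Big(3+\frac LM\Big)+\int(\hat V\wedge q-V_T\wedge q)+q\ln\frac{\hat V(0)\vee q}{V_T(0)\vee q}.\tag{12}$$

*2) Two choices of $T$.* Let $T^*$ maximize $\int U_T$ subject to $|T|\le M$, and let $U=U_{T^*}$. Let $\Lambda\ge0$ be the least number such that every $T\subseteq T^*$ with $|T|>M/2$ has an element whose deletion lowers $\int U_T$ by at most $\Lambda$. Put

$$b=|\{y\in[0,L]:U(y)<q\}|,\qquad v_0=U(0)\vee q,\qquad\Theta=\Lambda/v_0.$$

First take $T=T^*$. The integral on the right of (12) is at most $qb$. The threshold attaining $\hat V(0)$ has an $a$-curve that is at least $\hat V(0)-q$ everywhere, while $U\le ev_0$ on $[0,1]$. Exchanging this threshold into $T^*$ cannot help, so $\hat V(0)-q-ev_0\le\Lambda$. Thus

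$$G\le q\,[3+L/M+b+\ln(4+\Theta)].\tag{13}$$

Next suppose that $b>0$, so that $v_0=q$, and let $1\le m\le M/4$ be an integer. Make room in $T^*$ for $m+1$ thresholds, at a cost of at most $2m\Lambda$. Insert the thresholds attaining $\hat V(ib/m)$ for $0\le i<m$, and the one attaining $U(b)$.

For this $T$, the logarithm in (12) is nonpositive, and $V_T\ge q$ on $(b,L]$. By monotonicity and telescoping, the integral on the right of (12) is at most $qb/m$. Thus

$$G\le q\,[3+L/M+b/m+2m\Theta].\tag{14}$$

When $\Theta<b$, take $m=\lceil\sqrt{b/\Theta}\rceil\wedge\lfloor M/4\rfloor$ in (14). When $\Theta\ge b$, use (13). As (13) holds in both cases, we obtain

$$G\le Cq\Big[1+\frac LM+\min\big\{b+\ln(1+\Theta),\ \sqrt{(1+b)\Theta}\big\}\Big].\tag{15}$$

*3) The case $M\le e^{L/6}$.* Here $\ell\ge L/2$. Lemma 1 gives $\Lambda\le CL^2/(M^2(M+L))$, and $q\sqrt{(1+b)\Theta}\le\sqrt{2qL\Lambda}$. The claim follows from (15) and $G\le qL$.

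*4) The case $M>e^{L/6}$.* Here $M\ge4(L+2)$, $1\le\ell\le L/2$, $L^3/M^3\le C/L$, and $e^L/M^3\le e^\ell$.

Fix $x\in[0,L]$, and cut $[0,L]$ at the positive points among $L-x-i$, $i=0,1,\dots$. There are at most $L+1$ cuts. If $\Lambda>0$, take a subset of $T^*$ that attains $\Lambda$ in its definition. Count its intervals using the first part of Lemma 1 on $[L-x,L]$ and the second part on the other cells:

$$\frac M2\le L+2+\Lambda^{-1/3}\Big[x^{2/3}+\sum_i\big(5U(L-x-i)\big)^{1/3}\Big].$$

Since $U(y)\le v_0(1+e^{y-b})$ and $v_0\ge q$, it follows that

$$\Theta\le C\Big[\frac{x^2}{qM^3}+\frac1L+e^{\ell-b-x}\Big].$$

This bound also holds when $\Lambda=0$.

If $b\ge2\ell$, the choice $x=0$ gives $(1+b)\Theta\le C$. If $b<2\ell$, the choice $x=0$ gives $b+\ln(1+\Theta)\le C\ell$, and the choice $x=2\ell$ gives $(1+b)\Theta\le C(1+\ell^3/(qM^3))$. Since $M\ge\ell$, the claim follows from (15) in both cases. ∎

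To prove Proposition 5(a), work on the events (9) and (11). Then $q=1-N_0/(\beta^+N)$ lies in $[0,1\wedge2q_0]$, and

$$\tilde W=(\beta^+/\beta)\,(\hat W_{\beta^+}-q)^+,\qquad\beta^+/\beta\le4.$$

Lemma 3 gives $\xi(\hat r_{\beta^+})\le C[\Psi(2q_0)+q_0L/M]$. The function $\Psi$ is increasing and concave with $0\le\Psi(q)\le Lq$, so $\Psi(2q_0)\le3\Psi(\varepsilon(n_\delta))+2L/n_\delta$. Finally, $L/n_\delta$ and $q_0L/M$ are at most $3\Phi(n_\delta)$. Now apply (9). ∎

### F. Proof of Proposition 2(b)

We prove the lower bound $c\,\Phi(n)$ for every $\beta\in(0,1]$, as needed for Propositions 3(b) and 5(b).

A function $1/(\alpha+\gamma e^{-y})$ with $\alpha\ge1$ and $\gamma>0$ is the curve with weight $1/\alpha$ and threshold $S/(1+\gamma/\alpha)$. A list of curves with increasing weights and decreasing thresholds thus defines a discrete law, with the leftover mass placed at $0$.

For such a law, raise each threshold of an allocation to the next atom, and discard thresholds above the largest atom. This lowers no curve. We may therefore assume that an allocation uses at most $M$ curves from the list.

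*1) A base family.* For $A>0$ and an integer $K\ge1$, let $h=A/K$, $\omega=(1\wedge h)/K$, and

$$f_k(y)=2+e^{-y}+\frac1K\sum_{i=1}^{k-1}(e^{ih-y}-1),\qquad u_k=1/f_k,\qquad1\le k\le K.\tag{16}$$

The curve $u_k$ is the highest on $[(k-1)h,kh]$. On its *core* $B_k=[(k-\frac23)h,(k-\frac13)h]$, we have $1\le f_k\le3$ and $f_j-f_k\ge\omega/4$ for $j\ne k$. Hence

$$u_k\ge1/3,\qquad u_k-u_j\ge\omega/40\qquad\text{on }B_k,\ j\ne k.\tag{17}$$

*2) The hypotheses.* Let $A=L$ and $K^*=1\vee(L^2n)^{1/3}\le n$. Take $K=M$ if $M<2\lfloor K^*\rfloor$, and $K=\lfloor K^*\rfloor$ otherwise. Then $K\le2n$, and $K\ge2$ implies $K^3\le8L^2n$.

Let $\zeta=10^{-4}$ and $\Delta=c_0/\sqrt{Kn}$. For a sufficiently small absolute constant $c_0$, we have $\Delta\le\zeta/(8K)$, and also $\Delta\le\zeta\omega$ if $K\ge2$.

For each odd $k$, add a *twin* curve $\bar u_k=1/\bar f_k$, where

$$\bar f_k=f_k+\frac\zeta K(e^{b_k-y}-1)$$

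and $b_k\in[(k-1)h,kh]$ is chosen below. Given signs $\sigma_k=\pm1$, put $u_k^\sigma=(1+\sigma_k\Delta)u_k$ for odd $k$, and $u_k^\sigma=u_k$ for even $k$. *Cluster* $k$ consists of $u_k^\sigma$ and its twin, if it has one.

The list $u_1^\sigma,\bar u_1,u_2,u_3^\sigma,\bar u_3,\dots$ defines a law $\mu_\sigma$. Its positive atoms have locations independent of $\sigma$ and masses at least $\zeta/(8K)$. The law $p_\sigma=\beta\mu_\sigma+(1-\beta)\delta_S$ has lower tail $\mu_\sigma$.

Flipping one sign moves mass at most $2\Delta$ between two positive atoms of $\mu_\sigma$. Bounding relative entropy by $\chi^2$, the corresponding datasets have relative entropy at most $64nK\Delta^2/\zeta=64c_0^2/\zeta$. For small $c_0$, their total variation distance is at most $1/4$.

A twin also stays low on the other cores. On $B_j$ with $j<k$, we have $\bar f_k\ge f_k$. On $B_j$ with $j>k$, we have $y-b_k\le4(y-kh)$, so

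$$f_k-\bar f_k\le4\zeta(f_k-f_{k+1})\le4\zeta(f_k-f_j).$$

In both cases $\bar f_k-f_j\ge\omega/8$. Allowing for the perturbations, we obtain

$$u_j^\sigma-u\ge\omega/100\quad\text{on }B_j,\text{ for every listed curve }u\text{ outside cluster }j.\tag{18}$$

We next show that each allocation determines signs $\hat\sigma$ such that its gap under $p_\sigma$ is at least

$$c\,\Delta h\,|\{k\text{ odd}:\hat\sigma_k\ne\sigma_k\}|.\tag{19}$$

*3) The case $M\ge2K$.* The optimum is the envelope of all curves. Let $b_k$ be the left end of $B_k$, and let $d=(h/3)\wedge K\Delta$. Since $K\ge K^*/2$, we have $d\ge ch$.

On $[b_k,b_k+d]$, we have $0\le\bar u_k-u_k\le\zeta\Delta$. Set $\hat\sigma_k=+1$ exactly when the allocation uses the threshold of $u_k$ on at least half of this interval. By (17) and (18), a wrong sign costs at least $\Delta/4$ on half of the interval. This proves (19).

*4) The case $M=K$.* Let $V_{\rm ev}$ be the envelope of the even curves, taken as zero if $K=1$. Define the *gain* of a function $u$ as $\int(u-V_{\rm ev})^+$.

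The gain of $\bar u_k$ is at least that of $u_k$ when $b_k=(k-1)h$, and at most that of $u_k$ when $b_k=kh$. Choose $b_k$, by continuity, so that the gains are equal. By (17), the gains of $u_k^\sigma$ and $\bar u_k$ then differ by at least $\Delta h/9$, and $u_k^\sigma$ is the better curve exactly when $\sigma_k=+1$.

Set $\hat\sigma_k=+1$ exactly when $u_k^\sigma$ is the only curve used from cluster $k$. This depends only on the thresholds used. For $K=1$, (19) is immediate, so let $K\ge2$.

By (18) and single crossing, the curves of an odd cluster $k$ can exceed $V_{\rm ev}$ only in the window $((k-\frac32)h,(k+\frac12)h)$. These windows are disjoint, so the gains of different clusters add when all even curves are present. In its window, $\bar u_k-u_k^\sigma\le3\zeta\omega$. Using both curves of a cluster therefore gains at most $6\zeta\omega h$ more than using the better one.

Suppose that the allocation misses $z$ clusters, uses both curves in $z'$ clusters, and uses only the worse curve in $z''$ clusters. Since $M=K$, we have $z'\le z$. By (18), adding $u_j^\sigma$ for each missed cluster $j$ raises the envelope integral by at least $z\omega h/300$.

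Compare this enlarged set with the feasible set containing the best curve of each cluster. The gap is at least

$$z\omega h/300-6z'\zeta\omega h+z''\Delta h/9\ \ge\ (z+z'+z'')\Delta h/9,$$

which proves (19).

*5) Conclusion.* Under uniformly random signs, each sign is guessed incorrectly with probability at least $3/8$. Hence, with probability at least $1/4$, at least $1/8$ of the $\lceil K/2\rceil$ signs are wrong. The same holds under some fixed $\sigma$. By (19), the gap is then at least $cL/\sqrt{Kn}\ge c\,\Phi(n)$, because $K\le M\wedge2K^*$. ∎

### G. Proofs of Propositions 3(b) and 5(b)

Let $\varepsilon=\varepsilon(n)$ and $\eta=\varepsilon/8$. By Appendix F, it remains to prove the lower bounds $cL\varepsilon$ and $c\Psi(\varepsilon)$, respectively. If $\varepsilon\le1/n$ or $M<4$, then $\Psi(\varepsilon)\le L\varepsilon\le2\Phi(n)$, and there is nothing to prove. We thus assume $M\ge4$ and $\varepsilon>1/n$, which implies $\varepsilon<1-\beta$.

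*1) Empirical maximization.* Choose $t^\circ\in(0,S)$ with $\phi_{t^\circ}(L)\le\eta/2$, and let

$$p=\beta(1-\eta)\delta_{t^\circ}+(1-\beta+\beta\eta)\delta_S.$$

A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ [17]. The same is immediate for mean one.

The $\chi^2$-divergence of $p$ from $\beta\delta_{t^\circ}+(1-\beta)\delta_S$ is $\beta\eta^2/(1-\beta)=1/(64N)$. By Pinsker's inequality, under $p$ at least $\beta N$ samples equal $t^\circ$ with probability at least $1/8$.

On this event, $\hat r_\beta$ puts all power at $t^\circ$ and has CVaR rate at most $L\eta/2$. A single layer at $S$ achieves $L\eta$. This proves Proposition 3(b).

*2) A two-point reduction.* Let $\mu_0$ and $\nu$ be laws on $[0,t^\circ]$ and $[t^\circ,S]$, for some $t^\circ$. Define

$$p_0=\beta\mu_0+\beta\eta\nu+(1-\beta-\beta\eta)\delta_S,\qquad p_1=\beta(1-\eta)\mu_0+\beta\eta\nu+(1-\beta)\delta_S.$$

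Their lower tails are $\mu_0$ and $\mu_1=(1-\eta)\mu_0+\eta\nu$. Their relative entropy is at most $2\beta\eta^2/(1-\beta)$, so the datasets have total variation distance at most $1/8$.

It therefore suffices to choose $\mu_0$ and $\nu$ so that every allocation has gap at least $c\Psi(\varepsilon)$ under one of the two tails. Put

$$A=\ell/8,\qquad\Lambda_0=\frac{A^2}{M^2(M+A)}.$$

*3) The case $A<2$ or $\eta>A\Lambda_0$.* Here $\Psi(\varepsilon)\le C\eta(1\wedge L)$. Take $S/t^\circ-1=3e^L$, $\mu_0=(1-\eta)\delta_0+\eta\delta_{t^\circ}$, and $\nu=\delta_S$.

Since $\phi_{t^\circ}\le1/4$, the pointwise optimal threshold is $t^\circ$ under $\mu_0$ and $S$ under $\mu_1$. At each $y$, a choice $t(y)>t^\circ$ loses $\eta\phi_{t^\circ}(y)$ under $\mu_0$. A choice $t(y)\le t^\circ$ loses at least $\eta/2$ under $\mu_1$. The two gaps thus sum to at least $\eta\int\phi_{t^\circ}\ge\eta(1\wedge L)/10$.

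*4) The case $A\ge2$ and $\eta\le A\Lambda_0$.* Here $L=8A+3\ln M$. With $c_1=1/4000$, set

$$m=\Big\lceil\sqrt{c_1\eta A/\Lambda_0}\Big\rceil,\qquad\theta=\frac{c_1\eta A}{m^2\Lambda_0}\le1\wedge\eta M^3.$$

The condition $\eta\le A\Lambda_0$ gives $m\le1+A/60\le A$. If $A>M$, then $A/\Lambda_0\le2M^2$, which gives $m\le1+M/40$. Hence $m\le M/2$ in all cases.

We use two copies of the family (16), both with length $A$:

- The law $\mu_0$ is defined by the *weak* curves $\theta u_k(y-L+A)$ with $K=M$. Let $t^\circ$ be its largest atom.
- The law $\nu$ is defined by the *strong* curves $u_k(y)$ with $K=m$, with its leftover mass placed at $t^\circ$.

Weak thresholds satisfy $S/t-1\ge e^{L-A}/2$, and strong thresholds satisfy $S/t-1\le1+e^A$. All strong thresholds therefore exceed $t^\circ$.

Suppose first that an allocation has at least $m/2$ thresholds above $t^\circ$. It then misses at least $m/2$ weak curves. For the weak family, $\omega h\ge\Lambda_0$, so by (17) the gap under $\mu_0$ is at least

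$$\frac m2\cdot\frac{\theta\Lambda_0}{120}=\frac{c_1\eta A}{240m}.$$

Suppose instead that it has fewer than $m/2$ thresholds above $t^\circ$. It then misses at least $m/2$ strong curves. Under $\mu_1$, the strong curves become $\eta u_k$, and on $[0,A]$ the weak curves are at most

$$2(\theta+\eta)e^{2A-L}\le4\eta e^{-6A}\le\eta/6.$$

By (17), the allocation loses at least $\eta A/(240m)$ relative to the envelope of all $M+m$ curves.

It remains to compare that envelope with the best $M$-layer allocation under $\mu_1$. The weak curves are now $(1-\eta)\theta u_k(y-L+A)+\eta\phi_k(y)$, where $\phi_k$ corresponds to the $k$th weak threshold. For $y\le L-A$, both terms decrease with $k$. For any subset of the weak curves, all intervals in Lemma 1 except the first thus lie in $[L-A,L]$.

The weak weights differ by at most $\theta$, and $m\le M/2$. By Lemma 1, we can delete $m$ weak curves, one at a time, at a total cost of at most $8m\theta\Lambda_0=\eta A/(500m)$. The presence of the strong curves can only reduce this cost. The gap under $\mu_1$ is therefore at least $\eta A/(480m)$.

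Every allocation hence has, under one of the two tails, a gap of at least

$$c\,\frac{\eta A}m\ \ge\ c\min\big\{\eta A,\sqrt{\eta A\Lambda_0}\big\}\ \ge\ c\,\Psi(\varepsilon),$$

where the last step uses $\eta\le A\Lambda_0$. This proves Proposition 5(b). ∎
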